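# Towards Truly Monotone Spectral Filters: The Exact Cost of Interpolating Ordered Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph anomaly detector APF builds its low-pass and high-pass filters by interpolating ordered values at Chebyshev nodes. This design leaves two questions open: (1) how far such a filter can move in the wrong direction between the nodes, and (2) whether other nodes would prevent it. We answer both. We measure the defect by the *backward variation*, which is the worst rate at which a spectral right-shift can lower a high-pass response. For order $K$ and values that rise by one in total, the smallest worst-case backward variation over **all** node sets is
$$\tfrac1\pi\log K+c_*+o(1),$$
with an explicit constant $c_*\approx-0.23$. Chebyshev nodes exceed this optimum by $\frac{\log2}{\pi}+o(1)$, and an explicit deformation of them closes the gap. Equivalently, the minimal total variation norm of Lagrange interpolation is $\frac2\pi\log K+1+2c_*+o(1)$. A fixed damping of the coefficients gives up interpolation and restores exact monotonicity.

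## 1 Introduction

Spectral methods for graph anomaly detection rely on the *right-shift* phenomenon: anomalies move the energy of a graph signal towards high frequencies (Tang et al., 2022). The Rayleigh Quotient never decreases under such a shift, because it averages an increasing function of the frequency.

APF (Liu et al., 2026) pairs this indicator with two learnable polynomial filters. Following PolyGCL (Chen et al., 2024), it orders the filter values at the Chebyshev nodes and presents this ordering as a guarantee of high-pass or low-pass behavior. However, the eigenvalues of a graph generally fall between the nodes, where an interpolant oscillates.

Two features make the total effect of these oscillations hard to determine. **(1) The worst filter is a sum with heavy cancellation.** It interpolates a step, so the sums of absolute values behind the classical Lebesgue constant do not describe it. **(2) Every scale contributes.** Ripples near the cutoff depend on the fine spacing of the nodes, while distant ripples depend on their global arrangement. We ask: *How close to monotone can ordered values force a filter to be, when the nodes may be placed anywhere?*

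**Present Work.** We determine the answer up to an error that vanishes as $K\to\infty$.

For the lower bound, we localize the discriminant identity, which relates the critical values of a polynomial to its slopes at its zeros. A convexity inequality then bounds the distant ripples of every node set. Its remainder forces any competitive node set to be locally equispaced near most nodes, which determines the nearby ripples.

For the upper bound, we analyze a family that runs from the nodes of APF towards the Chebyshev–Lobatto nodes. We also give a monotone replacement for APF's filters with the same order and parameters.

## 2 Preliminary

Further notation is in Appendix A, and earlier work is discussed in Appendix B. We write $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$, and $T_l$ is the Chebyshev polynomial of degree $l$.

**Right-Shift.** Let $\hat{\boldsymbol L}=2\tilde{\boldsymbol L}/\lambda_{\max}-\boldsymbol I$ be the scaled normalized Laplacian of a graph. For a unit signal $\boldsymbol s$, let $\eta_{\boldsymbol s}(x)$ be its energy on the eigenvalues at most $x$. A unit signal $\boldsymbol s'$ is an *$\varepsilon$-right-shift* of $\boldsymbol s$ if $0\le\eta_{\boldsymbol s}-\eta_{\boldsymbol s'}\le\varepsilon$.

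The *response* of a filter $g$ is $Q_g(\boldsymbol s)=\boldsymbol s^\top g(\hat{\boldsymbol L})\boldsymbol s$. For $g(x)=x$, this is the normalized Rayleigh Quotient up to an increasing affine map.

**Ordered Filters.** Let $X\subset[-1,1]$ consist of $K+1$ interpolation nodes. An *ordered filter* on $X$ is a polynomial of degree at most $K$ whose values on $X$ are nondecreasing. Its *rise* is the last value minus the first.

APF's high-pass filter $g_H$ is an ordered filter on the zeros of $T_{K+1}$. Here we read the construction as intended, with nonnegative increments and nodes listed by increasing frequency. The low-pass filter shares these increments, so $g_L+g_H$ is constant and it suffices to treat $g_H$.

## 3 Methodology

### 3.1 Measuring Wrong-Way Behavior

**Definition 1.** The *backward variation* of a polynomial $g$ is
$$B(g)=\int_{-1}^1\max\{-g'(x),0\}\,dx.$$
For a node set $X$, let $B(X)$ be the maximum of $B(g)$ over the ordered filters on $X$ with rise $1$.

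The following lemma ties this quantity to the right-shift.

**Lemma 1.** *$B(g)$ is the least $b\ge0$ such that $Q_g(\boldsymbol s')\ge Q_g(\boldsymbol s)-b\varepsilon$ for every graph, every $\varepsilon>0$, and every $\varepsilon$-right-shift $\boldsymbol s'$ of a unit signal $\boldsymbol s$.*

Thus ordered values guarantee the behavior of the Rayleigh Quotient exactly when $B(X)=0$.

### 3.2 Theoretical Insights

Our constant is built from the ripple heights of a step interpolated on the integers:
$$\sigma(z)=\sum_{l\ge0}\operatorname{sinc}(z+l)=\frac{\sin\pi z}{\pi}\int_0^1\frac{t^{z-1}}{1+t}\,dt\quad(z>0),\qquad \beta_d=\max_{[d,d+1]}|\sigma|.$$
For $z>1$ the integral lies between $\frac1{2z}$ and $\frac1{2(z-1)}$, so $\beta_d=\frac1{2\pi d}+O(d^{-2})$. We may therefore define
$$c_*=\lim_{R\to\infty}\Big(2\sum_{d=1}^{R}\beta_d-\frac1\pi\log(\pi R)\Big).\tag{1}$$

**Theorem 1.** *As $K\to\infty$,*
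$$\inf_{|X|=K+1}B(X)=\frac1\pi\log K+c_*+o(1).$$

The proof is in Appendix D. For large $K$, every node set admits an ordered filter whose total descent is an arbitrarily large multiple of its rise. The next theorem shows where APF stands and how to approach the optimum.

**Theorem 2.** *Fix $a\in[0,1)$, and let $X_K^a$ be the zeros of $T_{K+1}-aT_{K-1}$. Then*
$$B(X_K^a)=\frac1\pi\log K+c_*+c(a)+o(1),$$
*where $c(0)=\frac{\log2}{\pi}$ and $c(a)\to0$ as $a\uparrow1$. On APF's nodes $X_K^0$, the interpolant of a unit step at any fixed cutoff $x\in(-1,1)$ has backward variation*
$$\frac1\pi\log\big(2K\sqrt{1-x^2}\big)+c_*+o(1).$$

The proof is in Appendix E. The second statement shows that the logarithm appears for every ideal high-pass target.

Theorem 1 can also be stated without graphs. Let $\Pi_Xf$ be the Lagrange interpolant of $f$ on $X$, and let $\operatorname{Var}$ be the total variation on $[-1,1]$.

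**Corollary 1.**
$$\inf_{|X|=K+1}\ \sup_{\operatorname{Var}f\le1}\operatorname{Var}(\Pi_Xf)=\frac2\pi\log K+1+2c_*+o(1).$$

### 3.3 Restoring Monotonicity

By Theorem 1, an exact guarantee for all ordered values must give up interpolation. A classical smoothing idea (Lorentz & Zeller, 1968) does so without changing the order or the learnable parameters.

**Proposition 1.** *If $g=\sum_{l=0}^Kw_lT_l$ is an ordered filter on $X_K^0$, then*
$$\tilde g=\sum_{l=0}^K\Big(1-\frac l{K+1}\Big)\operatorname{sinc}\Big(\frac l{2K+2}\Big)w_lT_l$$
*is nondecreasing on $[-1,1]$ and lies between the first and last node values of $g$.*

Lemma 1, Corollary 1 and Proposition 1 are proved in Appendix F.

## 4 Worked Example

The defect already occurs at $K=2$, one of the orders used by APF. The values $(0,0,1)$ at $(-\frac{\sqrt3}2,0,\frac{\sqrt3}2)$ give
$$g(x)=\tfrac23x^2+\tfrac1{\sqrt3}x.$$
This "high-pass" filter decreases on $[-1,-\frac{\sqrt3}4]$, which is over a quarter of the frequency range. Its backward variation is $\frac{19}{24}-\frac1{\sqrt3}\approx0.214$. After damping, $\tilde g'(x)=\frac{2}{\sqrt3\pi}(1+x)\ge0$.

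## 5 Conclusion

Ordering the values of a polynomial filter leaves a worst-case backward variation of $\frac1\pi\log K+c_*+o(1)$ at the best possible nodes. Moving the Chebyshev nodes can save $\frac{\log 2}\pi$ in the limit and no more. Damping the coefficients removes the defect entirely.

## A Detailed Preliminaries

**Notations.** Put $n=K+1$. We index nodes by *half-integers* $k=\frac12,\frac32,\dots,n-\frac12$ in increasing order. The letters $j,m$ denote integers, and $i$ denotes an index of either kind.

Let $\omega(x)=\prod_k(x-x_k)$, and let $\ell_k(x)=\omega(x)/((x-x_k)\omega'(x_k))$. For $1\le j\le K$, the *cell* $I_j=[x_{j-1/2},x_{j+1/2}]$ contains exactly one zero of $\omega'$, which we call $x_j$. Set
$$x_i=-\cos\theta_i\quad(0\le\theta_i\le\pi),\qquad t_i=\frac{\pi i}n,\qquad\Omega(\theta)=2^n\omega(-\cos\theta).$$
We identify cells with their intervals of angles.

The *step filters* are $S_m=\sum_{k>m}\ell_k$, so $S_0=1$ and $S_n=0$. For $1\le m,j\le K$, define
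$$b_{m,j}=\max_{I_j}|S_m-\mathbf 1_{j>m}|\quad(j\ne m),\qquad L_{k,j}=\max_{I_j}|\ell_k|.$$
Put $b_{m,m}=1$ for $1\le m\le K$, and $b_{m,j}=0$ if either index is outside $[1,K]$.

**Classical Tools.** Besides the Markov and Bernstein inequalities, we use two results.

1. (Erdős & Turán, 1950.) Suppose that $\sum_{l=0}^N a_lz^l$ has $|a_0|=|a_N|=1$. The number of its zeros with argument in an arc $J$ differs from $N|J|/2\pi$ by at most $16(N\log\sum_l|a_l|)^{1/2}$.
2. (Equality in Bernstein's inequality; Boas, 1954, Chapter 11.) Let $F$ be entire of exponential type at most $\pi$, and real with $|F|\le1$ on $\mathbb R$. If $F'(0)=\pi$, then $F(z)=\sin\pi z$.

Direct integration also gives, uniformly for $\alpha$ in compact subsets of $(0,\pi)$,
$$\int_{\theta\in[0,\pi],\,|\theta-\alpha|>\varepsilon}\frac{\sin\theta\,d\theta}{|\cos\theta-\cos\alpha|}=2\log\frac1\varepsilon+o(1)\qquad(\varepsilon\to0).\tag{2}$$

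**Lemma 2 (Step Filters).**

*(a) $B(X)=\max_{1\le m\le K}B(S_m)$.*

*(b) The backward variation of $S_m$ between the extreme nodes is $\sum_{j\ne m}b_{m,j}$. Beyond each extreme node, $S_m$ is monotone.*

*(c) $L_{k,j}\le b_{k-1/2,j}+b_{k+1/2,j}$.*

*(d) If $j<m\le K$, then $|S_m|\le|\ell_{m+1/2}|$ on $I_j$.*

*Proof.* An ordered filter of rise $1$ is a constant plus a convex combination of $S_1,\dots,S_K$. Since $B$ is convex, (a) follows.

By Rolle's theorem, $S_m'$ vanishes inside each of the $K-1$ cells other than $I_m$. Its degree is at most $K-1$, so these zeros are simple and there are no others. Thus $S_m$ increases from $0$ to $1$ on $I_m$, and makes one excursion of height $b_{m,j}$ on every other cell. This proves (b).

For (c), write $\ell_k=S_{k-1/2}-S_{k+1/2}$ and subtract $\mathbf 1_{j>k}$ from both terms.

The excursions alternate in sign, so $S_m$ has sign $(-1)^{m-j}$ inside $I_j$ for $j<m$. Hence $|\ell_{m+1/2}|=|S_m|+|S_{m+1}|$ there, which gives (d). ∎

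The numbers $b_{m,j}$ are invariant under increasing affine maps of the nodes. Therefore, stretching $X$ until its extreme nodes are $\pm1$ does not increase $B(X)$.

**Lemma 3 (Nearby Ripples).** *Along a sequence of node sets with $n\to\infty$, let $k=m+\frac12$ be such that $\theta_k$ stays in a compact subset of $(0,\pi)$. Suppose that*
$$F_n(z):=\frac{n\,\Omega(\theta_k+\pi z/n)}{\Omega'(\theta_k)}\longrightarrow\sin\pi z\tag{3}$$
*locally uniformly in $\mathbb C$. Then $b_{m,m\pm d}\to\beta_d$ for each fixed integer $d\ge1$.*

*Proof.* Use the coordinate $z$ given by $x=-\cos(\theta_k+\pi z/n)$. By Hurwitz's theorem, the node $x_{k+l}$ tends to $z=l$ for each fixed integer $l$. The formula for $\ell_{k+l}$ then gives $\ell_{k+l}\to\operatorname{sinc}(z-l)$ locally uniformly.

The cell $I_{m-d}$ tends to $[-d-1,-d]$. On this cell, Lemma 2(d) gives, for fixed $N$,
$$\Big|S_m-\sum_{l=0}^{N-1}\ell_{k+l}\Big|=|S_{m+N}|\le|\ell_{k+N}|\le\frac1{\pi N}+o(1).$$
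So $S_m-\sigma(-z)\to0$ uniformly there, and $b_{m,m-d}\to\beta_d$. Condition (3) at $k$ implies the same condition at $k-1$, so the reflection $x\mapsto-x$ handles $b_{m,m+d}$. ∎

## B Related Works

### B.1 Polynomial Graph Filters

He et al. (2022) parametrize filters by their values at Chebyshev nodes. Chen et al. (2024) order these values, and APF adopts their construction. Proposition 1 adapts the idea of Lorentz & Zeller (1968), who smooth a staircase on a grid matched to a positive kernel. We claim no new method for that proposition.

### B.2 Extremal Problems for Interpolation

In the uniform norm, Erdős (1961) proved the lower bound $\frac2\pi\log n-O(1)$ for all nodes, and Vértesi (1990) found the optimal constant term. Corollary 1 is the total variation counterpart of Vértesi's theorem.

Tao (2026) localized Erdős's bound and obtained the sharp leading term for the integral of the Lebesgue function. Separating scales and comparing the nodal polynomial with a sinusoid are ideas from this line of work. Tao's integral bound uses weighted residues, whereas our argument uses the discriminant.

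Yi et al. (2026) determine the second term of $\min\int\sum_k\ell_k^2$. They also discuss Bernstein–Szegő nodes of the classical form used in Theorem 2. None of these results concerns total variation.

For jump functions, Strichartz (2000) proved logarithmic growth of the arclength of Fourier partial sums. The closest work to ours is by Prestin & Quak (2001), who study the same question for trigonometric interpolants. The profile $\sigma$ is the known Gibbs profile for interpolation (Helmberg & Wagner, 1997). These works do not optimize over node sets.

The derivatives $S_m'$ are the cardinal functions for interpolation of cell integrals, whose uniform norm is studied by Bruni Bruno & Erb (2023). Corollary 1 minimizes the $L^1$ norm of that projection. Classical Lozinskii–Kharshiladze averaging gives the order $\log K$ for every such projection. It cannot give our constant, because truncating the sine series of $f(\cos\theta)\sin\theta$ yields a projection of norm at most $\frac4{\pi^2}\log K+O(1)$.

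To our knowledge, both the sharp leading coefficient and the constant term in Theorem 1 are new.

## C Limitations

Theorems 1 and 2 are asymptotic, and we give no rate for their error terms. At APF's orders $K\in\{2,3\}$, the relevant statements are Lemma 1, Proposition 1 and Section 4. We run no experiments and make no claim about detection accuracy. The decimal value of $c_*$ is an approximate evaluation of (1), and no proof uses it.

## D Proof of Theorem 1

The upper bound follows from Theorem 2 by letting $a\uparrow1$. For the lower bound, it suffices to consider a sequence of node sets with $n\to\infty$, extreme nodes $\pm1$, and
$$B(X)\le\tfrac1\pi\log n+O(1).\tag{4}$$
We show that $\liminf\,(B(X)-\frac1\pi\log n)\ge c_*$.

**Coarse regularity.** Lemma 2(c) gives $\|\ell_k\|_\infty=O(\log n)$ on $[-1,1]$. On the circle, consider the multisets $\Theta=\{\pm\theta_k\}$ and $\Theta'=\{0,\pi,\pm\theta_j\}$. Each has $2n$ elements, they interlace weakly, and
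$$|\Omega(s)|=\prod_{\theta\in\Theta}|e^{\mathrm is}-e^{\mathrm i\theta}|,\qquad\frac{|\Omega'(s)|}n=\prod_{\phi\in\Theta'}|e^{\mathrm is}-e^{\mathrm i\phi}|.\tag{5}$$
In particular, $\int_0^{2\pi}\log|\Omega|=0$ and $\|\Omega\|_\infty\ge1$.

Interpolating $T_{n-1}$ and comparing leading coefficients gives $2^{n-2}\le\sum_k|\omega'(x_k)|^{-1}$. So $2^n|\omega'(x_k)|\le4n$ for some $k$. From $\omega=(x-x_k)\omega'(x_k)\ell_k$ we obtain
$$\|\Omega\|_\infty=O(n\log n),\qquad\int_0^{2\pi}\big|\log|\Omega|\big|=O(\log n),\qquad\min_k2^n|\omega'(x_k)|\ge\frac c{\log n}.\tag{6}$$

Put $\delta=\sqrt{(\log n)/n}$. By the Erdős–Turán theorem, $\Theta$ has normalized discrepancy $O(\delta)$. Interlacing and integration by parts then give, for every index $i$ and every periodic $C^1$ function $p$,
$$\xi_i:=\theta_i-t_i=O(\delta),\qquad\frac1{2n}\sum_{\theta\in\Theta}p(\theta)=\frac1{2\pi}\int_0^{2\pi}p+O\Big(\delta\int_0^{2\pi}|p'|\Big).\tag{7}$$

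Define
$$U_j=\log|\Omega(\theta_j)|,\qquad U_k=\log|\Omega'(\theta_k)/n|.$$
For $t_i$ in a compact subset of $(0,\pi)$, we have $U_i=O(\log n)$. The upper bounds follow from (6) and Bernstein's inequality, and (6) bounds $U_k$ from below. For $U_j$, take $k=j-\frac12$. By Markov's inequality, $\ell_k\ge\frac12$ on $[x_k,x_k+n^{-3}]$. This interval therefore lies in $I_j$, and $|\omega(x_j)|\ge\frac12n^{-3}|\omega'(x_k)|$.

**A localized discriminant identity.** Let $f$ range over a bounded subset of $C^2$, with support in a fixed compact subset of $(0,\pi)$. We claim that
$$\sum_jf(t_j)U_j-\sum_kf(t_k)U_k=O(n^{4/5}).\tag{8}$$

Replacing each $t_i$ by $\theta_i$ costs $O(n\delta\log n)$. Extend $f$ by zero to the circle, and put
$$h(s)=\sum_{\theta\in\Theta}(f(s)-f(\theta))\log|e^{\mathrm is}-e^{\mathrm i\theta}|,$$
where a term with $s=\theta$ is zero. This function is absolutely continuous. By (5), the quantity to be bounded is $\sum_{\Theta'}h$. By antisymmetry, $\sum_\Theta h=0$.

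The sign $\varsigma=\operatorname{sgn}(\Omega'/\Omega)$ is $+1$ from each zero of $\Omega$ to the next critical point, and $-1$ from there to the next zero. Hence
$$\sum_{\Theta'}h=\sum_{\Theta'}h-\sum_\Theta h=\frac12\int_0^{2\pi}\varsigma h'.$$

The kernel $H(s,\theta)=\frac12(f(s)-f(\theta))\cot\frac{s-\theta}2$ is bounded in $C^1$ on the torus. Let $\bar H(s)$ be its mean over $\theta$. By (7),
$$h'(s)=f'(s)\log|\Omega(s)|+2n\bar H(s)+O(n\delta).$$
In view of (6), it remains to prove that $\int\varsigma\bar H=O(\sqrt\delta)$, since $\sqrt\delta=O(n^{-1/5})$.

The function
$$W(z)=\frac1{2n}\sum_{\theta\in\Theta}\frac{e^{\mathrm i\theta}+z}{e^{\mathrm i\theta}-z}$$
has positive real part in the unit disc, and $W(e^{\mathrm is})=\mathrm i\,\Omega'(s)/(n\Omega(s))$. So the bounded harmonic function $\frac2\pi\arg W$ is the Poisson extension of $\varsigma$. By (7), $W(z)=1+O(\delta/(1-|z|))$.

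Let $P$ be Poisson smoothing at radius $1-\sqrt\delta$. Then $\|P\varsigma\|_\infty=O(\sqrt\delta)$, while Parseval's identity gives $\|\bar H-P\bar H\|_2\le\sqrt\delta\,\|\bar H'\|_2$. Therefore
$$\int\varsigma\bar H=\int(P\varsigma)\bar H+\int\varsigma(\bar H-P\bar H)=O(\sqrt\delta).$$
This proves (8).

**One distance at a time.** Fix $\chi\in C_c^\infty(0,\pi)$ with $0\le\chi\le1$, such that $\{\chi>0\}$ is a nonempty interval. Constants may now depend on $\chi$. Put
$$\rho(t)=\chi(t)^2\sin t,\qquad Z=\int_0^\pi\rho,\qquad q(s,t)=\chi(s)\chi(t)\sin s\sin t\,\frac{|s-t|}{|\cos s-\cos t|}.$$
Extended by zero, $q$ is smooth and symmetric on $\mathbb R^2$. When $q(t_k,t_j)>0$, define $\Delta_{k,j}$ by
$$\rho(t_k)L_{k,j}=\frac{q(t_k,t_j)}{\pi|j-k|}\,e^{\Delta_{k,j}}.\tag{9}$$
We have
$$L_{k,j}\ge|\ell_k(x_j)|=e^{U_j-U_k}\frac{\sin\theta_k}{n|\cos\theta_j-\cos\theta_k|}.\tag{10}$$
Write $v=\log(\chi\sin)$. The quotient $(\cos s-\cos t)/(s-t)$ is smooth and nonzero on $(0,\pi)^2$. So (7), (10) and the inequality $\log y\le y-1$, applied to $y=\frac{\theta_j-\theta_k}{t_j-t_k}>0$, give
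$$\Delta_{k,j}\ge(U_j-U_k)+\big(v(t_k)-v(t_j)\big)-\frac{\xi_j-\xi_k}{t_j-t_k}-O(\delta).\tag{11}$$

For a half-integer $0<r<n$, put $u=\pi r/n$ and
$$\langle Y\rangle_r=\frac\pi n\sum_{|j-k|=r}q(t_k,t_j)Y_{k,j},\qquad f_u(t)=q(t,t+u)+q(t,t-u),$$
where pairs with $q=0$ are omitted. The first three terms on the right of (11) have small averages, uniformly in $r$:

- The first average is $\frac\pi n$ times the left side of (8) with $f=f_u$. It is $O(n^{-1/5})$.
- The second is $\frac\pi n\big[\sum_k(f_uv)(t_k)-\sum_j(f_uv)(t_j)\big]$. It is $O(n^{-1/2})$, because $\chi\log\chi$, and hence $f_uv$, is uniformly Hölder of order $\frac12$.
- The third is, up to sign, $\frac\pi n\sum_i\xi_i\,[q(t_i,t_i-u)-q(t_i,t_i+u)]/u$. It is $O(\delta)$.

Thus $\langle\Delta\rangle_r\ge-O(n^{-1/5})$. Let $\Psi(y)=e^y-1-y\ge0$ and $D_r=\langle\Psi(\Delta)\rangle_r$. Since $\langle1\rangle_r=\int f_u+O(1/n)$, equation (9) yields
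$$\Lambda_r:=\frac\pi n\sum_{|j-k|=r}\rho(t_k)L_{k,j}\ge\frac1{\pi r}\Big(\int f_u+D_r-O(n^{-1/5})\Big).\tag{12}$$

**Summing the distant ripples.** Fix an integer $R\ge1$. The map $u\mapsto\int f_u$ is bounded and Lipschitz, so
$$\sum_{r>R}\frac1{r}\int f_{\pi r/n}=\iint_{|s-t|>\pi R/n}\frac{q(s,t)}{|s-t|}\,ds\,dt+O(1/R)+o(1).$$
Write $2\chi(s)\chi(t)=\chi(s)^2+\chi(t)^2-(\chi(s)-\chi(t))^2$ and apply (2). The double integral becomes $2Z\log\frac n{\pi R}-\mathcal E+o(1)$, where
$$\mathcal E=\frac12\int_0^\pi\!\!\int_0^\pi(\chi(s)-\chi(t))^2\frac{\sin s\sin t}{|\cos s-\cos t|}\,ds\,dt.$$

For integers $d\ge1$, let
$$N_d=\frac\pi n\sum_m\rho(t_m)(b_{m,m-d}+b_{m,m+d}).$$
Lemma 2(b) and (4) give $\sum_dN_d\le Z\,B(X)+o(1)$.

Next apply Lemma 2(c) to $\sum_{r>R}\Lambda_r$. Only terms $b_{m,j}$ with $|j-m|\ge R$ occur. Each occurs at most twice, with weight $\rho(t_m)+O(1/n)$. Hence $\sum_{r>R}\Lambda_r\le2\sum_{d\ge R}N_d+o(1)$. Together with (12), this gives
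$$Z\,B(X)\ge\sum_{d<R}N_d+\frac Z\pi\log\frac n{\pi R}-\frac{\mathcal E}{2\pi}+\sum_{r>R}\frac{D_r}{2\pi r}-O(1/R)-o(1).\tag{13}$$
Taking $R=1$ and using (4), we find
$$\sum_{r>1}D_r/r=O(1).\tag{14}$$

**Locally constant amplitude.** Say that numbers $y_i$ tend to zero *in density* if, for every $\varepsilon>0$ and every compact $J\subset\{\chi>0\}$, only $o(n)$ indices have $t_i\in J$ and $|y_i|>\varepsilon$. This property is preserved by finite sums and by index shifts of size $o(n)$.

The sum of $1/r$ over $n^{0.7}\le r\le n^{0.8}$ tends to infinity. By (14), this range contains a half-integer $r$ such that, with $r'=2r+\frac12$, we have $D_r+D_{r'}\to0$.

At these two distances, $|t_j-t_k|$ tends to zero and is much larger than $\delta$. So $|x-x_k|$ varies by a factor $1+o(1)$ on $I_j$, and the inequality in (10) is an asymptotic equality. It follows that $\Delta_{k,j}=U_j-U_k+o(1)$ on compact subsets of $\{\chi>0\}$.

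Consequently, $U_{i+r}-U_i$ and $U_{i+r'}-U_i$ tend to zero in density. Since $r'-2r=\frac12$,
$$U_{i+1/2}-U_i\to0\quad\text{in density}.\tag{15}$$

**Rigidity of the nearby ripples.** We claim that $b_{m,m\pm d}-\beta_d\to0$ in density for each fixed $d$.

Suppose not. Then there are $\varepsilon>0$ and a compact $J\subset\{\chi>0\}$ such that, along a subsequence, at least $cn$ indices $m$ have error above $\varepsilon$ and $t_{m+1/2}\in J$. Choose a compact interval $J'\subset\{\chi>0\}$ with $J$ in its interior, and put
$$V_k=\sum_{j:\ t_j\in J',\ |j-k|>1}\frac{\Psi(\Delta_{k,j})}{|j-k|}.$$
By (14), $\sum_{t_k\in J}V_k=O(n)$. So $V_{m+1/2}=O(1)$ for at least half of the offending indices. By (15) and a diagonal choice, we can select one of them for each $n$ so that, with $k=m+\frac12$,
$$V_k=O(1),\qquad U_{k+l}-U_k\to0\quad\text{for every fixed }l\in\tfrac12\mathbb Z.\tag{16}$$

Let $F_n$ be the function defined in (3). For real $z$ and $x=-\cos(\theta_k+\pi z/n)$, we have $|F_n(z)|\le C|z|\,|\ell_k(x)|$. Moreover, the maximum of $|F_n|$ over the cell $I_j$ is $e^{U_j-U_k}$. There are three ranges of $z$:

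- On the two cells adjacent to $x_k$, (16) gives $|F_n|\le1+o(1)$.
- On the other cells with $t_j\in J'$, (9) and $e^y\le2\Psi(y)+4$ give $|\ell_k|\le C(1+V_k)=O(1)$.
- Everywhere else, $|z|\ge c'n$ and $|\ell_k|=O(\log n)$.

Thus $|F_n(z)|\le C(1+z^2)$ on $\mathbb R$. Since $\Omega$ has degree $n$, the function $F_n(z)e^{\mathrm i\pi z}/(z+\mathrm i)^2$ is bounded in the upper half-plane. The maximum principle and conjugate symmetry give
$$|F_n(z)|\le C(1+|z|)^2e^{\pi|\operatorname{Im}z|}\qquad(z\in\mathbb C).$$
So a subsequence converges locally uniformly to an entire function $F$ of type at most $\pi$, real on $\mathbb R$, with $F'(0)=\pi$.

By Hurwitz's theorem, each bounded real interval contains boundedly many zeros of $F_n$. It therefore meets only cells with $|j-k|$ bounded, and (16) gives $|F|\le1$ on $\mathbb R$. Equality in Bernstein's inequality forces $F=\sin\pi z$. Lemma 3 now contradicts the choice of $m$, which proves the claim.

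**Removing the cutoff.** The claim gives $\liminf N_d\ge2Z\beta_d$. Insert this in (13), drop the terms $D_r\ge0$, and let $n\to\infty$ and then $R\to\infty$. By (1),
$$\liminf\Big(B(X)-\frac1\pi\log n\Big)\ge c_*-\frac{\mathcal E}{2\pi Z}.$$

Finally, view $\chi$ as a function of $x=-\cos\theta$. Choose it equal to $1$ for $|x|\le1-2\varepsilon$ and to $0$ for $|x|\ge1-\varepsilon$, with slope $O(1/\varepsilon)$. Then
$$\mathcal E=\frac12\iint_{[-1,1]^2}\frac{(\chi(x)-\chi(y))^2}{|x-y|}\,dx\,dy.$$
The integrand is $O(\min\{\varepsilon^{-1},|x-y|^{-1}\})$, and it vanishes unless a variable is within $2\varepsilon$ of $\pm1$. So $\mathcal E=O(\varepsilon\log\frac1\varepsilon)$, while $Z\to2$. Letting $\varepsilon\to0$ completes the proof. ∎

## E Proof of Theorem 2

Constants in this appendix may depend on $a$, and $n$ is large.

**Amplitude and phase.** Write $1-ae^{-2\mathrm i\theta}=A(\theta)e^{\mathrm i\psi(\theta)}$, where $A>0$ and $\psi$ are real analytic and $\psi(0)=\psi(\pi)=0$. Then
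$$\Omega(\theta)=\pm2A(\theta)\cos(n\theta+\psi(\theta)),\qquad A(\theta)^2=(1-a)^2+4a\sin^2\theta.$$
The phase $n\theta+\psi$ increases from $0$ to $n\pi$. So there are $n$ distinct nodes in $(-1,1)$, at the phases $\pi k$, and each cell has angular length $\pi/n+O(n^{-2})$. Condition (3) holds whenever $\theta_k$ stays away from $0$ and $\pi$.

**Height of each ripple.** Fix $m$, and let $\alpha$ be the angle with phase $\pi m$. Let $x=-\cos\theta$ lie in $I_j$, with $d=|j-m|\ge1$, so that $|\theta-\alpha|\asymp d/n$. We also allow the two outer intervals, with indices $j=0$ and $j=n$.

For $x$ not a node, the function $z\mapsto\omega(x)/(\omega(z)(x-z))$ has residue $\ell_k(x)$ at $x_k$ and residue $-1$ at $x$. Integrate it along $z=-\cos(\alpha+\mathrm iy)$ and close the contour to the right. This gives
$$|S_m(x)-\mathbf 1_{j>m}|=\frac{|\Omega(\theta)|}{2\pi}\left|\int_{\mathbb R}\frac{\kappa(\alpha+\mathrm iy,\theta)}{\Omega(\alpha+\mathrm iy)}\,dy\right|,\tag{17}$$
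where
$$\kappa(\zeta,\theta)=\frac{\sin\zeta}{\cos\theta-\cos\zeta}=\frac12\Big(\cot\frac{\zeta-\theta}2+\cot\frac{\zeta+\theta}2\Big).$$
Since $|\sin\frac{\alpha+\theta}2|\ge|\sin\frac{\alpha-\theta}2|$, we have $\kappa=O(n/d)$ on the contour, and both of its partial derivatives are $O(n^2/d^2)$.

For the denominator, factor
$$\Omega(\zeta)=\pm e^{-\mathrm in\zeta}(1-ae^{2\mathrm i\zeta})\Big(1+e^{2\mathrm i(n-1)\zeta}\,\frac{e^{2\mathrm i\zeta}-a}{1-ae^{2\mathrm i\zeta}}\Big).$$
The last factor equals $2$ at $\zeta=\alpha$. At $\zeta=\alpha+\mathrm iy$ with $y\ge0$, it equals $1+e^{-2ny}+O(ye^{-2(n-1)y})$, and so it stays away from zero. By conjugate symmetry,
$$\frac{\Omega(\alpha)}{\Omega(\alpha+\mathrm iy)}=\frac{1+O(|y|)}{\cosh ny}\qquad(y\in\mathbb R).$$
Now $\int\operatorname{sech}(ny)\,dy=\pi/n$ and $\int|y|\operatorname{sech}(ny)\,dy=O(n^{-2})$. So (17) becomes
$$|S_m(x)-\mathbf 1_{j>m}|=\frac{|\Omega(\theta)|}{|\Omega(\alpha)|}\frac{|\kappa(\alpha,\theta)|}{2n}+O(d^{-2}).$$
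On a cell, $A(\theta)|\kappa(\alpha,\theta)|$ varies by $O(n/d^2)$, and $|\cos(n\theta+\psi)|$ attains $1$. Therefore, uniformly in $m\ne j$,
$$b_{m,j}=\frac1{2\pi}\int_{I_j}\frac{A(\theta)}{A(\alpha)}|\kappa(\alpha,\theta)|\,d\theta+O(d^{-2}).\tag{18}$$
By Lemma 2(b), each outer interval contributes $O(1/d)$ to $B(S_m)$.

**Cutoffs near the ends.** We have $A(\theta)/A(\alpha)=1+O(|\theta-\alpha|)$. An antiderivative of $-\kappa(\alpha,\theta)$ in $\theta$ is $\log|\sin\frac{\theta-\alpha}2/\sin\frac{\theta+\alpha}2|$. Summing (18) gives, uniformly in $m$,
$$B(S_m)\le\frac1{2\pi}\int_{|\theta-\alpha|>1/n}|\kappa(\alpha,\theta)|\,d\theta+O(1)\le\frac1\pi\log(n\sin\alpha)+O(1).\tag{19}$$

**Cutoffs in the interior.** Let $\alpha$ stay in a compact subset of $(0,\pi)$, and put
$$u=\frac{\sin\alpha}{\sin\theta},\qquad\tau=\frac{(1-a)^2}{A(\alpha)^2}\in(0,1],\qquad d\nu=\frac{\sin\theta\,d\theta}{|\cos\theta-\cos\alpha|}.$$
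The measure integrated in (18) is $\sqrt{1-\tau+\tau u^2}\,d\nu$. Use Lemma 3 for $d\le R$, and use (18) and (2) for $d>R$. We obtain
$$B(S_m)=2\sum_{d\le R}\beta_d+\frac1\pi\log\frac n{\pi R}+\Phi_a(\alpha)+O(1/R)+o(1),$$
where
$$\Phi_a(\alpha)=\frac1{2\pi}\int_0^\pi\Big(\sqrt{1-\tau+\tau u^2}-1\Big)\,d\nu$$
is continuous on $(0,\pi)$. Letting $R\to\infty$ gives, uniformly on compact sets,
$$B(S_m)=\tfrac1\pi\log n+c_*+\Phi_a(\alpha)+o(1).\tag{20}$$
By (19), cutoffs with sufficiently small $\sin\alpha$ cannot attain the maximum over $m$. The expansion of $B(X_K^a)$ follows, with $c(a)=\sup_\alpha\Phi_a(\alpha)\ge\Phi_a(\frac\pi2)\ge0$.

**Evaluating the excess.** We have $|u-1|\,d\nu=|\cot\frac{\theta+\alpha}2|\,d\theta$. Integration gives
$$\int_{u>1}(u-1)\,d\nu=2\log2,\qquad\int_{u<1}(1-u)\,d\nu=2\log\frac1{\sin\alpha}.$$
For $a=0$ we have $\tau=1$, so $\Phi_0(\alpha)=\frac1\pi\log(2\sin\alpha)$. With (20), this proves both statements about APF's nodes.

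For general $a$, the quantity $\sqrt{1-\tau+\tau u^2}-1$ is at most $\sqrt\tau(u-1)$ when $u\ge1$. It is at most $-\frac\tau2(1-u)$ when $u\le1$. Hence
$$\pi\Phi_a(\alpha)\le\sqrt\tau\log2-\frac\tau2\log\frac1{\sin\alpha}\le\min\Big\{\sqrt\tau\log2,\ \frac{(\log2)^2}{2\log(1/\sin\alpha)}\Big\}.$$
The second bound is small near $0$ and $\pi$, independently of $a$. The first tends to zero uniformly on compact sets as $a\uparrow1$. Thus $c(a)\to0$. ∎

## F Remaining Proofs

**Proof of Lemma 1.** Integration by parts gives
$$Q_g(\boldsymbol s')-Q_g(\boldsymbol s)=\int_{-1}^1g'\,(\eta_{\boldsymbol s}-\eta_{\boldsymbol s'})\ge-\varepsilon B(g).$$
For sharpness, suppose $B(g)>0$, and let $N$ be the number of maximal intervals in $[-1,1]$ on which $g$ decreases. The scaled spectra of even cycles become dense in $[-1,1]$. On a long even cycle, choose two eigenvalues inside each interval, one near each endpoint.

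Give $\boldsymbol s$ energy $1/N$ at each left eigenvalue, and give $\boldsymbol s'$ energy $1/N$ at each right one. This is a $\frac1N$-right-shift, and it lowers the response by an amount arbitrarily close to $B(g)/N$. ∎

**Proof of Corollary 1.** The interpolant $\Pi_Xf$ is a constant plus $\sum_m(f(x_{m+1/2})-f(x_{m-1/2}))S_m$. So the supremum equals $\max_m\operatorname{Var}S_m$, and a step function attains it.

By the proof of Lemma 2, $\operatorname{Var}S_m\ge1+2\sum_{j\ne m}b_{m,j}$, with equality when the extreme nodes are $\pm1$. Stretching the nodes shows that the infimum equals $1+2\inf_XB(X)$. Now apply Theorem 1. ∎

**Proof of Proposition 1.** Here $\theta_k=t_k$. By discrete orthogonality, the cosine coefficients of $g(-\cos\theta)$ are $\frac2n\sum_kg(x_k)\cos(lt_k)$ for $l\le K$, with the constant term halved.

Consider the even staircase equal to $g(x_k)$ on $(t_{k-1/2},t_{k+1/2})$. Its cosine coefficients are the same numbers multiplied by $\operatorname{sinc}(l/2n)$. Hence $\tilde g(-\cos\theta)$ is the average of this staircase against the Fejér kernel
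$$\mathcal F(t)=\frac{\sin^2(nt/2)}{n\sin^2(t/2)}\ge0.$$
This proves the claim about the range.

For monotonicity, it suffices to treat the step $\mathbf 1_{|\theta|>t_m}$. Its average has derivative $\frac1{2\pi}[\mathcal F(\theta-t_m)-\mathcal F(\theta+t_m)]$. The two numerators agree because $nt_m=\pi m$. Also $|\sin\frac{\theta-t_m}2|\le|\sin\frac{\theta+t_m}2|$ on $[0,\pi]$. So the derivative is nonnegative. ∎
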